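# Worst-case rates of likelihood cross-validation on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract:** On the $d$-dimensional torus, the kernel density estimator tuned by likelihood cross-validation is regarded as consistent for every bounded density. We determine how far this can be strengthened to a rate of convergence. For the von Mises product kernel and a Hölder ball of order $\beta>0$ and large enough radius, the worst-case mean integrated squared error has exact order $n^{-\alpha/(\alpha+d)}$, where $\alpha=\min\{\beta,3,2d\}$. The squared worst-case $L_1$ risk has the same order. For every $\beta$ and $d$, this is slower by a power of $n$ than the rate given by a deterministic concentration. The result holds for a common concentration and for one concentration per coordinate, with no restriction on their range. Zeros of the density cause undersmoothing, even for a product of cardioids, while on the circle a single outlier can cause oversmoothing.

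**Key words and phrases:** Cardioid density, heat flow, Hölder classes, Kullback–Leibler divergence, lower bounds, oracle inequality, outliers, toroidal kernels, von Mises density

## 1. Introduction

An observation made of $d$ angles is a point of the torus $\mathbb T^d:=[-\pi,\pi]^d$, with opposite faces identified. Di Marzio et al. (2011) developed kernel density estimation for such data. For twice differentiable densities, their von Mises product kernel gives a mean integrated squared error of order $n^{-4/(4+d)}$ when its concentration is well chosen.

One of their selectors is likelihood cross-validation (LCV), due to Habbema et al. (1974) and Duin (1976). On the line this method can be made inconsistent by extreme observations (Schuster and Gregory, 1981; Broniatowski et al., 1989). Di Marzio et al. (2011, Section 6) point out that the torus is different, since it supplies the compact support required by the $L_1$ consistency theorem of Chow et al. (1983). They also find in simulations that LCV gains stability as $d$ grows. It is natural to ask whether consistency can be improved to the rate $n^{-4/(4+d)}$, and what part the dimension plays. Densities that nearly vanish on part of the torus, as those of protein conformation angles do, are the critical case.

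Earlier rate results concern particular types of density. Hall et al. (1987) treat LCV on the sphere for densities bounded away from zero. On the line, Hall (1982, 1987) shows how the tails of the kernel, and the behaviour of the density in its tails or at the ends of its support, affect the order of the selected bandwidth. Van Es (1991) studies jumps and kinks. These are the closest works to ours, and the idea that LCV may select the wrong order for $L_2$ loss comes from them. To our knowledge, the worst-case rate of unmodified LCV over a smoothness class has not been determined in any dimension.

In this paper we determine it on the torus, for all Hölder orders and all dimensions, with no logarithmic gap. The lower bounds come from explicit examples, and the upper bounds show that no example in the class is worse.

In Section 2 we define the estimator and state the main result. Section 3 gives an oracle inequality which needs no lower bound on the density. Section 4 quantifies the effect of zeros, which settles the case $d\ge2$. Section 5 is devoted to the circle, where the oracle inequality is too weak and an inequality for the heat flow is needed. Proofs are collected in the Appendix.

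## 2. The estimator and its risk

Let $V_\kappa(\theta):=\exp(\kappa\cos\theta)/\{2\pi\mathcal I_0(\kappa)\}$, where $\mathcal I_0$ is the modified Bessel function. For $C=(\kappa_1,\dots,\kappa_d)\in[0,\infty)^d$, let $V_C(\theta):=\prod_sV_{\kappa_s}(\theta_s)$. When all the $\kappa_s$ equal $\kappa$, we write $\kappa$ for $C$.

**Definition 1. (Cross-validated estimator)** *Given a random sample $\Theta_1,\dots,\Theta_n$ from a density $f$ on $\mathbb T^d$, put*
$$\hat f(\theta;C):=\frac1n\sum_{i=1}^nV_C(\theta-\Theta_i),\qquad \mathsf{LCV}[C]:=\frac1n\sum_{i=1}^n\log\hat f_{-i}(\Theta_i;C),$$
*where $\hat f_{-i}$ is computed without $\Theta_i$. Let $\hat C$ be any measurable maximizer of $\mathsf{LCV}$, either over $[0,\infty)^d$ or over its diagonal, and put $\hat f:=\hat f(\cdot;\hat C)$.*

All our results hold for both versions. The proof of Lemma 4 shows that a maximizer exists almost surely.

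**Definition 2. (Hölder ball)** *For $\beta>0$, let $k:=\lceil\beta\rceil-1$. The class $\mathcal H^\beta_L$ consists of the periodic densities on $\mathbb T^d$ whose derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are Hölder continuous with exponent $\beta-k$ and constant $L$.*

Throughout, $n$ is large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending at most on $d,\beta,L$, and $c$ denotes such a constant.

**Theorem 1.** *Let $d\ge1$, $\beta>0$ and $\alpha:=\min\{\beta,3,2d\}$. There is $L_0=L_0(\beta,d)$ such that, for $L\ge L_0$,*
$$\sup_{f\in\mathcal H_L^\beta}\big(\mathsf E\|\hat f-f\|_1\big)^2\asymp\sup_{f\in\mathcal H_L^\beta}\mathsf E\|\hat f-f\|_2^2\asymp n^{-\alpha/(\alpha+d)}.$$
*The upper bounds hold for every $L$.*

*Proof.* See Appendix. □

With $b:=\min\{\beta,2\}$, the deterministic choice $\kappa=n^{2/(2b+d)}$ gives the rate $n^{-2b/(2b+d)}$. Since $\alpha<2b$, LCV always loses a power of $n$. For $\beta\le2$ it behaves as if the density had half its actual smoothness. Table 2.1 lists some cases.

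| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| deterministic $\kappa$, $\beta\ge2$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/7}$ |
| LCV, $\beta=2$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-2/5}$ |
| LCV, $\beta\ge3$ | $n^{-2/3}$ | $n^{-3/5}$ | $n^{-1/2}$ |

Table 2.1: Order of the worst-case mean integrated squared error over $\mathcal H^\beta_L$, $L\ge L_0$.

**Remark 1.** *For $d\ge2$ and $\beta\ge3$, one fixed density attains the lower bound (Theorem 3). In the other cases our least favourable densities depend on $n$.*

## 3. The cross-validated likelihood

Write $m_C:=V_C*f$ and $v(C):=V_C(0)\asymp\prod_s(1+\kappa_s)^{1/2}$, and define
$$H^2(f,g):=\int(\sqrt f-\sqrt g)^2,\qquad D(C):=\int f\log\frac f{m_C},\qquad\chi^2(C):=\int\frac{(f-m_C)^2}{m_C}.$$
In this section, apart from Corollary 1, we assume only that $f\le L$. Then
$$\|f-m_C\|_2^2\lesssim H^2(f,m_C)\le D(C)\le\chi^2(C).$$
In place of a lower bound on $f$, we use a version of the covering lemma of Devroye and Wagner (1980).

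**Lemma 1.** *For every nonzero finite measure $\mu$ on $\mathbb T^d$ and every $C$,*
$$\sup_y\int\frac{V_C(x-y)}{(V_C*\mu)(x)}\,\mu(dx)\lesssim1,\qquad\int\frac{\mu(dx)}{(V_C*\mu)(x)}\lesssim1,$$
*with constants depending only on $d$.*

*Proof.* See Appendix. □

We now separate the contribution of isolated observations. Let $a\in(0,1]$ be a constant, to be fixed in Lemma 4. Put $\tau:=av(C)/(n-1)$ and $S_i(C):=\sum_{j\ne i}V_C(\Theta_i-\Theta_j)/v(C)$. Then
$$n\,\mathsf{LCV}[C]-\sum_i\log f(\Theta_i)=M(C)-\Pi(C),\tag{3.1}$$
where
$$M(C):=\sum_i\log\frac{\hat f_{-i}(\Theta_i;C)+\tau}{f(\Theta_i)},\qquad\Pi(C):=\sum_i\log\Big\{1+\frac a{S_i(C)}\Big\}.$$
The penalty $\Pi$ is nonnegative and nondecreasing in each $\kappa_s$. Let $R_i$ be the distance on the torus from $\Theta_i$ to its nearest neighbour.

**Lemma 2.** *For $\kappa\ge1$ and every sample, $\Pi(\kappa)\lesssim\kappa^{d/2}+\kappa\,\mathbb 1\{\max_iR_i>\kappa^{-1/2}\}$.*

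*Proof.* See Appendix. □

Thus outliers can outweigh the variance term $\kappa^{d/2}$ only when $d=1$. The next two lemmas control $M$, first for a fixed $C$ and then uniformly. From now on $\varepsilon:=1/20$.

**Lemma 3.** *For fixed $a$ and every $C$, $\ \mathsf E|M(C)+nD(C)|\lesssim v(C)+\{n\chi^2(C)\}^{1/2}$.*

*Proof.* See Appendix. □

**Lemma 4.** *There are positive constants $a,A,c$ and an event $\Omega$, with $\mathsf P(\Omega^c)=O(n^{-k})$ for every $k$ uniformly in $f\le L$, on which*

*i) $v(\hat C)\le An$;*

*and, for all $C$ with $v(C)\le An$,*

*ii) $M(C)\le-nD(C)-cv(C)+n^\varepsilon\{1+\sqrt{nD(C)}\}$;*

*iii) $n\|\hat f(\cdot;C)-m_C\|_2^2\lesssim v(C)+n^\varepsilon$;*

*iv) $\|\hat f(\cdot;C)-f\|_1\ge\max\{c\sqrt{v(C)/n},\ \|m_C-f\|_1\}-n^{\varepsilon-1/2}$.*

*Moreover, $\mathsf E[\|\hat f-f\|_2^2\,\mathbb 1_{\Omega^c}]\lesssim1/n$.*

*Proof.* See Appendix. □

In particular, on $\Omega$,
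$$\tfrac12nD(\hat C)+cv(\hat C)\le-M(\hat C)+2n^{2\varepsilon},\tag{3.2}$$
and
$$n\,\mathsf E\|\hat f-f\|_2^2\lesssim\mathsf E\big[\{n\|m_{\hat C}-f\|_2^2+v(\hat C)\}\mathbb 1_\Omega\big]+n^\varepsilon.\tag{3.3}$$

**Theorem 2.** *If $f\le L$, then for every $\kappa\ge1$*
$$n\,\mathsf E\|\hat f-f\|_2^2+\mathsf E\big[\{nD(\hat C)+v(\hat C)+\Pi(\hat C)\}\mathbb 1_\Omega\big]\lesssim n\chi^2(\kappa)+\kappa^{d/2}+\mathsf E\Pi(\kappa)+n^{2\varepsilon}.$$

*Proof.* By (3.1), $-M(\hat C)+\Pi(\hat C)\le|M(\kappa)|+\Pi(\kappa)$. Now apply (3.2), Lemma 3 and (3.3). □

**Corollary 1.** *If $f\in\mathcal H_L^\beta$ and $f\ge1/L$, then $\mathsf E\|\hat f-f\|_2^2\lesssim n^{-2b/(2b+d)}$, where $b=\min\{\beta,2\}$.*

*Proof.* Take $\kappa=n^{2/(2b+d)}$. Then $\chi^2(\kappa)\lesssim\kappa^{-b}$ and $\mathsf P(\max_iR_i>\kappa^{-1/2})\le n\exp(-cn\kappa^{-d/2})$. Apply Lemma 2 and Theorem 2. □

The LCV simulations of Di Marzio et al. (2011) use strictly positive densities, so they fall in the case where no power of $n$ is lost.

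## 4. Densities with zeros

Without a lower bound on $f$, the bias term in Theorem 2 can be larger.

**Lemma 5.** *If $f\in\mathcal H_L^\beta$ and $\kappa\ge1$, then $\chi^2(\kappa)\lesssim\kappa^{-\min\{\beta,3\}/2}$.*

*Proof.* See Appendix. □

For $\beta\le2$ the same order appears in the entropy bias bound of Han et al. (2020). For $2<\beta\le3$ we use a stopping argument in the manner of Fefferman and Phong (1978). Further smoothness does not help, as the next example shows. For $d=1$ it is a periodic relative of the endpoint examples of Hall (1987).

**Theorem 3.** *Let $d\ge1$ and $f(\theta)=\prod_{s=1}^d\{(1-\cos\theta_s)/(2\pi)\}$. Then each $\hat\kappa_s\,n^{-2/(d+3)}$ is bounded away from zero and infinity in probability, and*
$$\big(\mathsf E\|\hat f-f\|_1\big)^2\asymp\mathsf E\|\hat f-f\|_2^2\asymp n^{-3/(d+3)}.$$

*Proof.* See Appendix. □

## 5. Outliers on the circle

Let $d=1$. One observation at a fixed distance from all the others makes $\Pi(\kappa)$ of order $\kappa$. For $\beta\ge2$ this can force $\hat\kappa\lesssim n^{1/3}$, so that the squared bias is at least of order $n^{-2/3}$.

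Lemmas 2 and 5 with Theorem 2 do not match this lower bound: for $\beta=2$ they give only $n^{-1/2}$. We must show that zeros and outliers cannot reinforce each other. This requires a lower bound on differences of $D$, which may be much smaller than $D$ itself.

Let $\varphi_t$ be the normal density with mean zero and variance $t$. For a periodic function $u$, write $u_t:=\varphi_t*u$, the convolution being on the line.

**Lemma 6.** *There are absolute constants $\delta_0\in(0,1/4]$ and $c>0$ with the following property. If $f$ is a bounded density on $\mathbb T$, $T\le1$ and $0<t_0\le\delta_0T$, then for some integer $k\ge0$, with $t_k:=2^{-k}t_0$,*
$$\int f\log\frac{f_{2t_k}}{f_T}\ge c\,2^kH^2(f_{t_0},f_T).$$

*Proof.* See Appendix. □

The factor $2^k$ matches the growth of the outlier penalty along the sequence $t_k$. The next lemma transfers the inequality to the von Mises kernel.

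**Lemma 7.** *Let $d=1$, $\alpha\le2$, $f\in\mathcal H_L^\alpha$, $T\le1$ and $0<t\le T/4$. Then $\|m_{1/T}-f_T\|_\infty\lesssim T^{1+\alpha/2}$, and*
$$-cT^{1+\alpha/2}\le\int f\log\frac{m_{1/T}}{f_T}\le cT^{\alpha/4}\{H^2(f_t,f_T)+T^2\}.$$

*Proof.* See Appendix. □

## Appendix

We omit the argument $C$ when no confusion arises, and $\Theta,\Theta'$ denote independent draws from $f$. We use repeatedly that, for $|\theta|\le\pi$,
$$e^{-\kappa\theta^2/2}\le V_\kappa(\theta)/V_\kappa(0)\le e^{-2\kappa\theta^2/\pi^2}.$$

**Proof of Lemma 1** Cut the $s$th circle into $\lceil(1+\kappa_s)^{1/2}\rceil$ equal arcs, and let $Q$ range over the resulting boxes. On $Q$ we have $V_C*\mu\gtrsim v\mu(Q)$, so $\int_Qd\mu/(V_C*\mu)\lesssim1/v$. Also
$$\sum_Q\sup_{x\in Q}V_C(x-y)\lesssim v\quad\text{for all }y.\tag{A.1}$$
This gives the first bound. Integrating it over $y$ gives the second. □

**Proof of Lemma 2** Let $h:=\kappa^{-1/2}$. If $R_i\le h$, then $S_i\ge e^{-1/2}$, so the $i$th term of $\Pi$ is $\lesssim1/(1+S_i)$. Lemma 1, applied to the empirical measure, gives $\sum_i1/(1+S_i)\lesssim v$.

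If $R_i>h$, the $i$th term is at most $\log2+\kappa R_i^2/2\lesssim(R_i/h)^2$. The open balls with centres $\Theta_i$ and radii $R_i/2$ are disjoint, so $\sum_iR_i^d\lesssim1$. Hence $\sum_{R_i>h}(R_i/h)^2$ is $\lesssim h^{-d}$ for $d\ge2$, and $\lesssim h^{-2}$ for $d=1$. □

**Proof of Lemma 3** Put $g:=m_C+\tau$, $Y_i:=\{\hat f_{-i}(\Theta_i)+\tau\}/g(\Theta_i)$ and $\Phi(y):=y-1-\log y\ge0$. Then $M=M_1+M_2-M_3$, where
$$M_1:=\sum_i\log\frac{g(\Theta_i)}{f(\Theta_i)},\qquad M_2:=\sum_i(Y_i-1),\qquad M_3:=\sum_i\Phi(Y_i).$$

For the first term, Lemma 1 gives
$$0\le\mathsf EM_1+nD\le n\tau\int f/m_C\le c_1av,\tag{A.2}$$
where $c_1$ depends only on $d$. Since $|\log y|\le|y-1|/\sqrt y$, we also have $\mathsf{Var}\,M_1\le n\int(f-g)^2/g\lesssim n\chi^2+v$.

For a function $q$ of two variables, let $U(q):=\sum_{i\ne j}q^\circ(\Theta_i,\Theta_j)$, where
$$q^\circ(x,y):=q(x,y)-\mathsf Eq(x,\Theta)-\mathsf Eq(\Theta,y)+\mathsf Eq(\Theta,\Theta').$$
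With $q(x,y):=V_C(x-y)/\{(n-1)g(x)\}$ and $w:=V_C*(f/g)$, we have
$$M_2=\sum_j\{w(\Theta_j)-\mathsf Ew(\Theta)\}+U(q).\tag{A.3}$$
By Lemma 1, $0\le w\lesssim1$, and
$$0\le q\lesssim1,\qquad n\sup_x\mathsf E\{q(x,\Theta)+q(\Theta,x)\}\lesssim1,\qquad n^2\mathsf Eq^2(\Theta,\Theta')\lesssim v.\tag{A.4}$$
In particular $\mathsf EU(q)^2\lesssim v$.

Split $f/g-1=u_1+u_2$ into its parts on $\{f\le4g\}$ and $\{f>4g\}$. By Jensen's inequality, $\int f(V_C*u_1)^2\le\int gu_1^2\lesssim H^2(f,g)$. Since $0\le V_C*u_2\le w\lesssim1$, also $\int f(V_C*u_2)^2\lesssim\int gu_2\lesssim H^2(f,g)$. Thus
$$n\,\mathsf{Var}\,w(\Theta)\lesssim nH^2(f,g)\lesssim nD+v,\tag{A.5}$$
and $\mathsf EM_2^2\lesssim n\chi^2+v$.

For $M_3$, condition on $\Theta_i=x$ and put $\lambda:=(n-1)g(x)/v\ge a$. Then $Y_i$ has mean one, and equals $a/\lambda$ plus independent nonnegative terms whose second moments sum to at most $1/\lambda$. Hence $\mathsf{Var}\,Y_i\le1/\lambda$, and the lower-tail bound for nonnegative sums gives $\mathsf P(Y_i<1/2)\le e^{-\lambda/8}$. As $\Phi(y)\le(y-1)^2$ for $y\ge1/2$,
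$$\mathsf E[\Phi(Y_i)\mid\Theta_i=x]\le1/\lambda+e^{-\lambda/8}\log(\lambda/a)\lesssim1/\lambda.$$
Therefore $\mathsf EM_3\lesssim v\int f/g\lesssim v$. Since $v\gtrsim1$, the result follows. □

**Proof of Lemma 4** Take $c_2\ge1$ such that $v(tC)\le c_2t^{d/2}v(C)$ for all $C$ and $t\ge1$. Choose $A_1$ so large that
$$\log(2c_2A_1t^{d/2})+t\log(3L/A_1)<-d\log(2\pi)\quad\text{for all }t\ge2,\tag{A.6}$$
and put $A:=2^{d/2}c_2A_1$. Call an event *overwhelming* if it fails with probability $O(n^{-k})$ for every $k$.

The set $\{v(C)\le An\}$ lies in $[0,cn^2]^d$, and $|\partial\log V_C/\partial\kappa_s|\le2$. So it has a net of polynomial size on which $V_C$ is approximated within a factor $1+O(n^{-3})$. The resulting errors are absorbed by the terms involving $n^\varepsilon$. It therefore suffices to work with a fixed $C$ in this set and overwhelming events. We need two tools.

The first is the exponential inequality for degenerate U-statistics of Giné et al. (2000). It implies, for bounded $q$ and $z\ge1$, that outside an event of probability $ce^{-z}$,
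$$|U(q)|\le cz^2\Big[n(\mathsf Eq^2)^{1/2}+\big(n\sup_x\mathsf E\{q^2(x,\Theta)+q^2(\Theta,x)\}\big)^{1/2}+\|q\|_\infty\Big].$$
Hence, for any $q$ satisfying (A.4), it is overwhelming that
$$|U(q)|\lesssim\sqrt v\,\log^4n.\tag{A.7}$$

The second is a lower bound on fluctuations. By Lemma 1 there is a constant $\eta>0$ such that $G:=\{m_C\ge\eta\}$ has probability at least $1/2$, and hence volume at least $1/(2L)$. Let $x\in G$ and $\xi:=V_C(x-\Theta)$. For $b>0$,
$$\mathsf E[\xi\mathbb 1\{\xi<bv\}]\le L\sqrt{bv}\int\sqrt{V_C}\lesssim\sqrt b.$$
Taking $b$ small gives $\mathsf E\xi^2\gtrsim v$. Since $\mathsf E\xi\le L$ and $\xi\le v$, we get $\mathsf{Var}\,\xi\asymp v$ once $v$ exceeds a constant $v_0$. A sum $S$ of between $n/2$ and $n$ independent copies of $\xi$ has fourth central moment $\lesssim nv^3+n^2v^2\lesssim n^2v^2$. By Hölder's inequality,
$$\inf_{z\in\mathbb R}\mathsf E|S-z|\ge\tfrac12\mathsf E|S-\mathsf ES|\gtrsim\sqrt{nv}\qquad(x\in G,\ v\ge v_0).\tag{A.8}$$

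*Part i).* The kernel $q(x,y)=V_C(x-y)/(n-1)$ satisfies (A.4), and $\sum_i\hat f_{-i}(\Theta_i)\le2nL+U(q)$. By (A.7) and the net, it is overwhelming that $n^{-1}\sum_iS_i(C')\le3L/A_1$ for all $C'$ with $v(C')=A_1n$.

Any $C$ with $v(C)>An$ equals $tC'$ for such a $C'$ and some $t\ge2$. Since $S_i(tC')\le S_i(C')^t$, Jensen's inequality bounds $\mathsf{LCV}[C]$ by the left side of (A.6). Thus $\mathsf{LCV}[C]<\mathsf{LCV}[0]$.

*Part ii).* We first bound $M_3$ from below. Let
$$Z:=\sum_{i\le n/2}|\hat f_{-i}(\Theta_i)-m_C(\Theta_i)|,$$
and condition on the $\Theta_i$ with $i\le n/2$. It is overwhelming that at least $n/8$ of them lie in $G$, and that each box $Q$ contains $\lesssim n/v+\log^2n$ of them. For $v\ge v_0$, the conditional mean of $Z$ is then $\gtrsim\sqrt{nv}$ by (A.8). By (A.1), changing one remaining observation changes $Z$ by $\lesssim\log^2n$.

The bounded differences inequality now makes $Z\gtrsim\sqrt{nv}$ overwhelming when $v\ge\log^7n$. We have $g\le L+2A$ and $\Phi(y)\ge\Phi(1+|y-1|)$. By convexity,
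$$M_3\ge n\,\Phi\Big(1+\frac Z{n(L+2A)}\Big)\ge c_3v\qquad(v\ge\log^7n).$$
The constant $c_3$ does not depend on $a$. Fix $a$ so that $c_1a\le c_3/2$.

Next let $X:=\log(g/f)(\Theta)$. Since $f/g\lesssim n$, we have $\mathsf E[X^2e^{\max(X,0)/2}]\lesssim H^2(f,g)\log^2n$. Hence, for $0<\lambda\le1/2$,
$$\log\mathsf Ee^{\lambda(X-\mathsf EX)}\lesssim\lambda^2H^2(f,g)\log^2n.$$
Apply Chernoff's bound to $M_1$, and Bernstein's inequality and (A.7) to (A.3). By (A.5), it is overwhelming that
$$M_1-\mathsf EM_1+M_2\le c(\sqrt{nD}+\sqrt v)\log^4n.$$
Together with (A.2) and $c\sqrt v\log^4n\le c_3v/4+O(\log^8n)$, this proves *ii)*. When $v<\log^7n$, all multiples of $v$ are absorbed by $n^\varepsilon$.

*Part iii).* Take $q(x,y)=(V_C*V_C)(x-y)/n$, which satisfies (A.4). Then $n\|\hat f(\cdot;C)-m_C\|_2^2\le4v+U(q)$, and (A.7) applies.

*Part iv).* The mean of $\|\hat f(\cdot;C)-f\|_1$ is at least $\|m_C-f\|_1$. For $v\ge v_0$ it is also $\gtrsim\sqrt{v/n}$, by (A.8), while for $v<v_0$ this part of the claim is trivial. Changing one observation changes the norm by at most $2/n$, so the bounded differences inequality applies.

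*The complement of $\Omega$.* Let $R:=\min_s\max_i\min_{j\ne i}|\Theta_{is}-\Theta_{js}|$, with circular distances. If $\kappa$ is the largest coordinate of $C$, then
$$n\,\mathsf{LCV}[C]\le n\log v(C)-2\kappa R^2/\pi^2.$$
So $\mathsf{LCV}[C]\ge\mathsf{LCV}[0]$ forces $1+\kappa\lesssim n^2/R^4$. In particular a maximizer exists almost surely.

If $R\le x$, then in some coordinate at least half the observations lie within $x$ of an earlier one, or at least half lie within $x$ of a later one. Hence $\mathsf P(R\le x)\le2d\,2^n(cnx)^{n/2}$. It follows that $\mathsf Ev(\hat C)^2$ is bounded by a fixed power of $n$. As $\|\hat f-f\|_2^2\lesssim v(\hat C)$, the Cauchy–Schwarz inequality gives the last claim. □

**Proof of Lemma 5** We may assume $\beta\le3$. Put $h:=\kappa^{-1/2}$. If $\beta\le2$, then $\|f-m_\kappa\|_\infty\lesssim h^\beta$, and Lemma 1 gives $\chi^2\lesssim h^\beta\int(1+f/m_\kappa)\lesssim h^\beta$.

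Let $2<\beta\le3$. We first show that $H^2(f,m_\kappa)\lesssim h^\beta$. Convolution with a probability measure contracts $H$, so by the triangle inequality we may smooth one coordinate at a time. It suffices to treat a univariate section $u\ge0$ of $f$. Since $|V_\kappa*u-u|\lesssim h^2|u''|+h^\beta$,
$$(\sqrt{V_\kappa*u}-\sqrt u)^2\lesssim h^\beta+\min\{h^2|u''|,\ h^4(u'')^2/u\}.\tag{A.9}$$

Bisect $\mathbb T$ repeatedly, stopping at an arc $I$ as soon as $|I|\le h$ or $\lambda_I:=\sup_I|u''|\ge2L|I|^{\beta-2}$. Each final arc has $\lambda_I\lesssim|I|^{\beta-2}$, because its parent was not stopped. If $|I|\le h$, the right side of (A.9) is $\lesssim h^\beta$ on $I$.

Otherwise $|u''|\ge\lambda_I/2$ on $I$. Taking second divided differences shows that $\{x\in I:u(x)\le y\}$ has measure $\lesssim(y/\lambda_I)^{1/2}$. Therefore
$$\int_I\min\{h^2\lambda_I,\ h^4\lambda_I^2/u\}\lesssim\int_0^{h^2\lambda_I}h^2(\lambda_I/z)^{1/2}dz\lesssim h^3\lambda_I\lesssim h^\beta|I|.$$
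Summing over $I$ proves the bound on $H^2$.

To pass to $\chi^2$, approximate $f$ by its quadratic Taylor polynomial on the cube of side $h$ centred at $x$. Equivalence of norms on polynomials gives $f(x)\lesssim m_\kappa(x)+h^\beta$. So there is $c\ge1$ such that $f\lesssim h^\beta$ wherever $f>cm_\kappa$. On that set $(f-m_\kappa)^2/m_\kappa\lesssim h^\beta f/m_\kappa$, and elsewhere it is $\lesssim(\sqrt f-\sqrt{m_\kappa})^2$. Lemma 1 completes the proof. □

**Proof of Theorem 3** Take $\kappa=n^{2/(d+3)}$ and $N:=\kappa^{d/2}=n\kappa^{-3/2}$. If $d=1$, every arc of length $\kappa^{-1/2}$ has probability $\gtrsim n^{-3/4}$, so $\mathsf P(\max_iR_i>\kappa^{-1/2})\le n\exp(-cn^{1/4})$. By Lemmas 2 and 5, the right side in Theorem 2 is therefore $\lesssim N$ for every $d$. This gives the upper bounds on the risks.

Let $u$ be the cardioid density and $h_s:=(1+\kappa_s)^{-1/2}$. Then $V_{\kappa_s}*u\gtrsim h_s^2$ everywhere, while $u(\theta)\le\theta^2$. Integrating over $|\theta|\le ch_s$, with $c$ small, gives
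$$D(C)\ge H^2(u,V_{\kappa_s}*u)\gtrsim h_s^3\quad\text{for each }s.$$
By Theorem 2 and Markov's inequality, $(1+\hat\kappa_s)^{-1}=O_P(1/\kappa)$ for each $s$, and $v(\hat C)=O_P(\kappa^{d/2})$. This proves the claim on $\hat\kappa_s$. In particular $v(\hat C)\gtrsim N$ with probability at least $1/2$, and Lemma 4 *iv)* gives the lower bounds. □

**Proof of Lemma 6** All constants in this proof are absolute. Let $\delta:=t/T\le1/4$ and $\Lambda(x):=e^{-|x|/\sqrt T}/(2\sqrt T)$, and put
$$B(t):=H^2(f_t,f_T),\qquad\bar f:=\Lambda*f_T,\qquad\omega:=\Lambda*|f_t-f_T|.$$
We have $\Lambda*\varphi_\sigma\asymp\Lambda$ for $\sigma\le T$, and $\varphi_\sigma\lesssim\Lambda$ for $T/4\le\sigma\le4T$. In particular $\bar f\asymp\Lambda*f\asymp\Lambda*f_t$.

*Step 1: estimates at scale $T$.* By the Cauchy–Schwarz inequality, $\omega^2\lesssim\bar f\cdot\Lambda*(\sqrt{f_t}-\sqrt{f_T})^2$. This gives the first of the bounds
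$$\int\omega^2/\bar f\lesssim B(t),\qquad T|f_\sigma''|+T^2|f_\sigma''''|+|\bar f-f_T|\lesssim\omega\quad(|\sigma-T|\le t).\tag{A.10}$$

For the second, note that $Tf_\sigma''$ and $T^2f_\sigma''''$ are obtained from $f_t-f_T$ by the Fourier multipliers
$$\frac{(-T\xi^2)^je^{-(\sigma-t)\xi^2/2}}{1-e^{-(T-t)\xi^2/2}},\qquad j=1,2.$$
The singularity at zero is removable, and the poles satisfy $|\mathrm{Im}\,\xi|\ge\sqrt{2\pi/T}$. In the strip $|\mathrm{Im}\,\xi|\le2/\sqrt T$, the multipliers have uniform Gaussian decay in $\sqrt T\xi$. Shifting the contour shows that their kernels are $\lesssim T^{-1/2}e^{-2|x|/\sqrt T}$. This function and its convolution with $\Lambda$ are both $\lesssim\Lambda$. Since $\bar f-f_T=\Lambda*(Tf_T'')$, (A.10) follows.

Let $\Sigma:=\{\bar f>2f_T\}$. By (A.10),
$$\int_\Sigma\bar f\le4\int(\bar f-f_T)^2/\bar f\lesssim B(t).\tag{A.11}$$
For $|\sigma-T|\le t$ we have $\varphi_T^2/\varphi_\sigma\lesssim\Lambda$, so $f_T^2\lesssim f_\sigma\bar f$ by the Cauchy–Schwarz inequality. Hence $\bar f\lesssim f_\sigma$ outside $\Sigma$. We claim that
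$$\int(f_\sigma-f_{T+t})^2/f_{T+t}\lesssim\delta^2B(t)\qquad(|\sigma-T|\le t).\tag{A.12}$$
Outside $\Sigma$ this follows from (A.10), since the heat equation gives $|f_\sigma-f_{T+t}|\lesssim\delta\omega$. On $\Sigma$ the integrand is at most $f*\{(\varphi_\sigma-\varphi_{T+t})^2/\varphi_{T+t}\}\lesssim\delta^2\bar f$, and (A.11) applies.

*Step 2: Jensen's inequality.* Let $r:=f/f_T$. As in Lemma 1, $\int_Ir\lesssim\sqrt T$ on every interval $I$ of length $\sqrt T$. Consequently
$$r_\sigma\lesssim\delta^{-1/2}\qquad(t/2\le\sigma\le t).\tag{A.13}$$
For $0<\sigma<T$, the function $f_{T-\sigma}r_\sigma$ is a density. Put
$$J(\sigma):=\int f_{T-\sigma}\,r_\sigma\log r_\sigma\ \ge\int f_{T-\sigma}(\sqrt{r_\sigma}-1)^2.$$
Since $r$ is bounded, $J$ is bounded in $\sigma$. Let $\tilde f:=f_{T-t}r_t$ and $X:=\int(\tilde f-f_t)^2/f_t$.

The ratio $f_{2t}(x)/f_T(x)$ is the mean of $f_t/f_{T-t}$ under the probability density $z\mapsto\varphi_t(x-z)f_{T-t}(z)/f_T(x)$. Apply Jensen's inequality, multiply by $f(x)$ and integrate, to get
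$$\int f\log\frac{f_{2t}}{f_T}\ge\int\tilde f\log\frac{f_t}{f_{T-t}}=J(t)-\int\tilde f\log\frac{\tilde f}{f_t}\ge J(t)-X.\tag{A.14}$$

*Step 3: the error $X$.* From now on $\delta$ is small. Let $\lambda:=t/(T+t)$ and $\rho(y,z):=r_{\lambda T}(z+\lambda(y-z))$. Completing the square in $f_t=\varphi_t*(f_Tr)$ gives
$$f_t(z)=\int_{\mathbb R}f(y)\varphi_{T+t}(z-y)\rho(y,z)\,dy=:f_{T+t}(z)\bar\rho(z).$$
Write $\tilde f-f_t=(f_{T-t}-f_{T+t})\bar\rho+f_{T-t}(r_t-\bar\rho)$. For the first term use (A.12) and (A.13). For the second use $f_{T-t}\lesssim f_{T+t}$ and the convexity of $\rho\mapsto(r_t-\rho)^2/\rho$. This gives
$$X\lesssim\delta^{3/2}B(t)+\int_{\mathbb T}\int_{\mathbb R}f(y)\varphi_{T+t}(z-y)\frac{\{r_t(z)-\rho(y,z)\}^2}{\rho(y,z)}\,dy\,dz.\tag{A.15}$$

Now $r_t(z)=\int p\,r_{t/2}$ and $\rho(y,z)=\int q\,r_{t/2}$, where $p$ and $q$ are the densities of $\mathcal N(z,t/2)$ and $\mathcal N(z+\lambda(y-z),\lambda T-t/2)$. Let $\Delta:=(\sqrt{r_{t/2}}-1)^2$ and $b:=\int q\sqrt{r_{t/2}}$. Then
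$$r_t(z)-\rho=\int(p-q)(\sqrt{r_{t/2}}-b)(\sqrt{r_{t/2}}+b).$$
Since $b^2\le\rho$ and $(b-1)^2\le\int q\Delta$, the Cauchy–Schwarz inequality yields
$$\frac{\{r_t(z)-\rho\}^2}\rho\le8\int\Big\{\frac{(p-q)^2}q+q\int\frac{(p-q)^2}q\Big\}\Delta.\tag{A.16}$$

Put $u:=(x-z)/\sqrt t$ and $w:=(y-z)/\sqrt T$. Direct computation shows that $\ell:=\log\{p(x)/q(x)\}$ satisfies $|\ell|\lesssim\sqrt\delta(1+u^2+w^2)$. For small $\delta$, therefore,
$$(p-q)^2/q\le p\ell^2e^{|\ell|}\lesssim\delta e^{w^2/16}\varphi_t(x-z),\qquad q\le pe^{|\ell|}\lesssim e^{w^2/16}\varphi_t(x-z).$$
So the right side of (A.16) is $\lesssim\delta e^{w^2/8}(\varphi_t*\Delta)(z)$. As $e^{w^2/8}\varphi_{T+t}(z-y)\lesssim\varphi_{2T}(z-y)$, the double integral in (A.15) is
$$\lesssim\delta\int f_{2T+t}\Delta\lesssim\delta\int\bar f\Delta.$$
Outside $\Sigma$ use $\bar f\lesssim f_{T-t/2}$, and on $\Sigma$ use (A.11) and (A.13). We obtain
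$$X\lesssim\delta J(t/2)+\delta^{1/2}B(t).$$

By the triangle inequality and (A.12),
$$B(t)\lesssim H^2(f_t,\tilde f)+H^2(\tilde f,f_{T-t})+H^2(f_{T-t},f_T)\lesssim X+J(t)+\delta^2B(t).$$
For small $\delta$, the last two displays give
$$B(t)\lesssim J(t)+J(t/2),\qquad X\lesssim\delta^{1/2}\{J(t)+J(t/2)\}.\tag{A.17}$$

*Step 4: choice of $k$.* Let $k\ge0$ be the first index with $J(t_{k+1})\le2J(t_k)$. It exists because $J$ is bounded. Then $J(t_0)+J(t_1)\le3\cdot2^{-k}J(t_k)$, so (A.17) at $t_0$ gives $J(t_k)\gtrsim2^kB(t_0)$. If $\delta_0$ is small, (A.17) at $t_k$ gives $X\le J(t_k)/2$. Now apply (A.14) with $t=t_k$. □

**Proof of Lemma 7** We keep the notation of the last proof. Extend $V_{1/T}$ by zero outside $[-\pi,\pi]$. Expand the cosine, and use $2\pi e^{-1/T}\mathcal I_0(1/T)=\sqrt{2\pi T}\{1+T/8+O(T^2)\}$. Uniformly on the line,
$$V_{1/T}(x)=\varphi_T(x)\Big\{1+\frac T{24}\Big(\frac{x^4}{T^2}-3\Big)\Big\}+O(T^2\Lambda(x)).$$
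Hence
$$m_{1/T}-f_T=\frac T{24}(T^2f_T''''+6Tf_T'')+O(T^2\bar f).\tag{A.18}$$
The kernels $\varphi_T''$ and $\varphi_T''''$ are even and integrate to zero, so $T|f_T''|+T^2|f_T''''|\lesssim T^{\alpha/2}$. This gives the uniform bound. The lower bound follows from Lemma 1, since
$$\int f\log(f_T/m_{1/T})\le\|f_T-m_{1/T}\|_\infty\int f/m_{1/T}.$$

For the upper bound, (A.10) and (A.18) give
$$\int f\log\frac{m_{1/T}}{f_T}\le\int(r-1)(m_{1/T}-f_T)\lesssim\int|r-1|\,(T\omega+T^2\bar f).$$
Partition $\mathbb T$ into arcs of length $\asymp\sqrt T$. On each arc, $\omega$ and $\bar f$ vary by bounded factors, and the average of $|r-1|$ is $\lesssim1$.

Also $|f-f_T|+|\bar f-f_T|\lesssim T^{\alpha/2}$, so $|r-1|\lesssim T^{\alpha/2}/\bar f$ wherever $\bar f$ exceeds a large multiple of $T^{\alpha/2}$. The average of $|r-1|$ on every arc is therefore $\lesssim T^{\alpha/4}\bar f^{-1/2}$. By (A.10), the last integral is $\lesssim T^{\alpha/4}\{T\sqrt{B(t)}+T^2\}$, which proves the claim. □

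**Proof of Theorem 1** Let $N:=n^{d/(\alpha+d)}$, so that the asserted rate is $N/n$. Since $\|\cdot\|_1\lesssim\|\cdot\|_2$, we need the upper bounds in $L_2$ and the lower bounds in $L_1$. Put $\psi(\theta):=\{\max(\cos\theta,0)\}^{\beta+4}$.

*Upper bound for $d\ge2$.* Apply Theorem 2 with $\kappa=n^{2/(\alpha+d)}$. By Lemmas 2 and 5, its right side is $\lesssim N$.

*Lower bound for $d\ge2$.* For $\beta\ge3$, use Theorem 3. For $\beta<3$, let $f(\theta)=\prod_su(\theta_s)$, where
$$u(\theta)\propto\psi(\theta)+k^{-\beta}\psi(k\theta)\psi(\theta-\pi)$$
and $k\ge4$ is an integer. These densities lie in a ball $\mathcal H^\beta_{L_0}$ which does not depend on $k$.

The arc $[3\pi/4,5\pi/4]$ has $u$-mass $\gtrsim k^{-\beta}$. Suppose that $h:=(1+\kappa_s)^{-1/2}\ge1/k$. For $x$ in this arc, consider the interval with centre $x$ and half-length $\max\{\pi/k,h/2\}$. On it $V_{\kappa_s}(\cdot-x)\gtrsim1/h$, and $u$ vanishes on at least a quarter of it. Hence
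$$D(C)\ge H^2(u,V_{\kappa_s}*u)\ge\int_{\{u=0\}}V_{\kappa_s}*u\gtrsim k^{-\beta}.$$

Take $k=\lfloor\eta n^{1/(\beta+d)}\rfloor$. Theorem 2 gives $\mathsf E[nD(\hat C)\mathbb 1_\Omega]\lesssim N$, uniformly in $k$. So the probability that $1+\hat\kappa_s\le k^2$ for some $s$ is $\lesssim\eta^\beta+o(1)$. For a small constant $\eta$, we get $v(\hat C)\gtrsim k^d\asymp N$ with probability at least $1/2$. Lemma 4 *iv)* gives the result.

*Lower bound for $d=1$.* Now $\alpha=\min\{\beta,2\}$ and $N/n=N^{-\alpha}$. If $\beta<2$, put $k:=\lceil\sqrt N\rceil$ and $z(\theta):=1+\frac12k^{-\beta}\cos k\theta$. If $\beta\ge2$, put $k:=1$ and $z:=1$. Let $u$ be the density proportional to $\psi z$, and let
$$f:=(1-1/n)\,u+1/(2\pi n).$$
Again $f\in\mathcal H^\beta_{L_0}$ with $L_0$ independent of $n$.

We have $\psi+|\psi'|\lesssim\sqrt\psi$ and $|\psi''(x+y)|\lesssim\sqrt{\psi(x)}+y^2$, while $z$ is bounded in the Hölder norm of order $\alpha$. Therefore, for $|y|\le\pi$,
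$$|u(x+y)+u(x-y)-2u(x)|\lesssim|y|^\alpha\{\sqrt{u(x)}+y^2\}.$$
With $h:=N^{-1/2}$, this gives $|V_N*u-u|\lesssim h^\alpha(\sqrt u+h^\alpha)$. Where $\sqrt u$ exceeds a large multiple of $h^\alpha$, we have $V_N*u\ge u/2$. Elsewhere $|V_N*u-u|\lesssim h^{2\alpha}$. In both cases
$$\frac{(u-V_N*u)^2}{V_N*u}\lesssim h^{2\alpha}\Big(1+\frac u{V_N*u}\Big).$$
By Lemma 1 and the joint convexity of the $\chi^2$ divergence, $f$ satisfies $\chi^2(N)\lesssim N^{-\alpha}$. Theorem 2 with $\kappa=N$ now gives $\mathsf E[\Pi(\hat\kappa)\mathbb 1_\Omega]\lesssim N$.

With probability tending to $1/(4e)$, exactly one observation comes from the uniform component, and it lies within $\pi/4$ of $\pi$. It is then at distance at least $\pi/4$ from all the others, so $\Pi(\kappa)\ge c\kappa-\log(n/a)$ for every $\kappa$. By Markov's inequality, $\hat\kappa\lesssim N$ with probability at least $1/20$.

Finally, $\int f(\theta)\cos k\theta\,d\theta\gtrsim k^{-\alpha}$, and $\int(1-\cos k\theta)V_\kappa(\theta)\,d\theta\gtrsim\min\{1,k^2/(1+\kappa)\}$. Comparing $k$th Fourier coefficients gives $\|m_{\hat\kappa}-f\|_1\gtrsim N^{-\alpha/2}$ whenever $\hat\kappa\lesssim N$. Lemma 4 *iv)* gives the result.

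*Upper bound for $d=1$.* We bound the two terms in (3.3). By Lemma 5, $\chi^2(\kappa)\lesssim\kappa^{-\alpha/2}$ for $\kappa\ge1$.

For the variance term, suppose that $\hat\kappa\ge N^2$. Then $\Pi(\hat\kappa)\ge\Pi(N^2)$, so $M(\hat\kappa)\ge M(N^2)$ by (3.1). Otherwise $v(\hat\kappa)\lesssim N$. Hence (3.2) and Lemma 3 give
$$\mathsf E[v(\hat\kappa)\mathbb 1_\Omega]\lesssim N+\mathsf E|M(N^2)|\lesssim N.$$

For the bias term, suppose first that $f\ge1/(4\pi)$. Then $\chi^2(N)\lesssim N^{-\alpha}$, and Theorem 2 with $\kappa=N$ suffices. Otherwise Hölder continuity gives $\|f-1/(2\pi)\|_2\gtrsim1$. By Parseval's identity,
$$\|f-f_T\|_2\gtrsim T\quad(T\le1),\qquad\|f-m_\kappa\|_2\gtrsim e^{-2\kappa}.\tag{A.19}$$

Put $t_k:=2^{-k}/N$ and $\nu_k:=1/(2t_k)$, and define
$$nW:=N+n^\varepsilon\{1+\sqrt{nD(\hat\kappa)}\}+\sum_{k\ge0}2^{-k}|M(\nu_k)+nD(\nu_k)|.$$
By Lemma 3, the series has mean $\lesssim\sqrt N+(nN^{-\alpha/2})^{1/2}\lesssim N$, because $\alpha\le2$. Theorem 2 with $\kappa=n^{2/(\alpha+2)}$ gives $\mathsf E[nD(\hat\kappa)\mathbb 1_\Omega]\lesssim n^{2/(\alpha+2)}$. Since $\varepsilon+1/(\alpha+2)\le1/(\alpha+1)$, it follows that
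$$\mathsf E[W\mathbb 1_\Omega]\lesssim N/n.$$

On $\Omega$ we have $-M(\hat\kappa)\le-M(\nu_k)+\Pi(\nu_k)$, and $\Pi(\nu_k)\lesssim2^kN$ by Lemma 2. So Lemma 4 *ii)* gives
$$D(\hat\kappa)-D(\nu_k)\le c\,2^kW\quad\text{for all }k\ge0.\tag{A.20}$$
It remains to deduce that $\|f-m_{\hat\kappa}\|_2^2\lesssim W$ on $\Omega$. Note that $W\ge t_0^\alpha$. Let $T:=1/\hat\kappa\in(0,\infty]$, and let $T_0$ be a small constant, chosen below.

If $T\le t_0/\delta_0$, then $\|f-m_{\hat\kappa}\|_2^2\lesssim T^\alpha\lesssim W$.

If $T\ge T_0$, then $D(\hat\kappa)\gtrsim1$ by (A.19), while $D(\nu_0)\to0$. So $W\gtrsim1$ by (A.20), and the claim holds.

In the remaining case, take $k$ from Lemma 6 and put $B:=H^2(f_{t_0},f_T)$. Apply the lower bound of Lemma 7 at $2t_k$ and its upper bound at $T$. With (A.20), this gives
$$2^kB\lesssim\int f\log\frac{f_{2t_k}}{f_T}\lesssim2^kW+t_0^{1+\alpha/2}+T^{\alpha/4}(B+T^2).$$
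By (A.19), $T^2\lesssim\|f-f_T\|_2^2\lesssim B+t_0^\alpha$. Also $t_0^{1+\alpha/2}\le t_0^\alpha\le W$. If $T_0$ is small enough, the multiple of $B$ on the right can be absorbed, and we get $B+T^2\lesssim W$. By the uniform bound in Lemma 7,
$$\|f-m_{\hat\kappa}\|_2^2\lesssim t_0^\alpha+B+T^2\lesssim W.$$
Substituting in (3.3) completes the proof. □
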